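# Heavy tails elsewhere: relevant differences between conditional distribution functions without a window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Möllenhoff and Wied (2025) test whether two conditional distribution functions at a covariate value $x$ differ by more than a threshold in $L^2$ over a compact window. We ask whether the window can be removed when the two distributions being compared have light tails. In general it cannot, because heavy tails at *other* covariate values leak into the fit at $x$. In a correctly specified logit model, the estimated distance diverges with a limiting probability equal to the extinction probability of a Poisson branching process, and the test is inconsistent. Rounding extreme fitted probabilities to zero or one removes the effect. The rounded test is valid for the logit and probit links as soon as the two distributions at $x$ have a moment of order larger than $2/3$. The proof rests on a Bernstein-type inequality that holds at every threshold, even where the data are separated. Finally, if a dummy regressor is evaluated at its mean, the test without a window can have size one under exponential tails.

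## 1 Introduction

Distribution regression describes the law of an outcome $Y$ given covariates $X$ through one binary regression of $1\{Y\le y\}$ for each threshold $y$. It goes back to Foresi and Peracchi (1995), and its standard limit theory is due to Chernozhukov, Fernández-Val and Melly (2013). Dette, Möllenhoff and Wied (2025), hereafter DMW, use it to compare the conditional distribution functions $F_1,F_2$ of two populations at a fixed covariate value $x$. For a tolerance $\Delta>0$ they test

$$H_0:\int_I(F_1-F_2)^2\,dy\le\Delta^2\quad\text{versus}\quad H_1:\int_I(F_1-F_2)^2\,dy>\Delta^2, \tag{1.1}$$

using self-normalization in the spirit of Dette, Kokot and Volgushev (2020).

In this theory the set $I$ is compact. The user has to choose it, and differences in the tails are discarded. The canonical choice would be $I=\mathbb R$, which gives the Cramér distance, or equivalently the energy distance (Székely and Rizzo, 2013). Since (1.1) involves only $F_1$ and $F_2$, it is natural to ask: *can one take $I=\mathbb R$ whenever $F_1$ and $F_2$ have sufficiently many moments?*

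A bound in the supremum norm cannot settle this, because the error is integrated over the range of the data, which may grow polynomially with the sample size. Moreover, at the extreme thresholds the binary regression sees only a few events, and its likelihood need not have a maximizer (Albert and Anderson, 1984). We obtain three results.

1. **The answer is no.** However many moments are required of $F_1$ and $F_2$, a tail index below $2/3$ elsewhere in the population can destroy the $\sqrt n$ rate, and an index below $1/2$ can destroy consistency. In a log-logistic model we find the limit law of the exponent of the error and the limiting rejection probabilities (Theorem 4.1).
2. **After rounding, the answer is yes.** If fitted probabilities very close to $0$ or $1$ are rounded, a moment of order $\gamma>2/3$ of $F_1$ and $F_2$ suffices. Without rounding, the same moment of the *marginal* laws suffices (Theorem 3.1). The exponent is sharp.
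3. **The position of $x$ matters.** The positive results need a design condition at $x$. If $x$ lies between the two values of a dummy, both tests can reject a true null hypothesis with probability tending to one along a subsequence (Theorem 5.1).

The main tool, Theorem A.2, says that the fit at $x$ is as accurate, up to a constant, as the empirical distribution function of $n$ observations drawn at $x$, apart from an additive term of order nearly $1/n$. The first result shows that a term of this kind is really present.

The closest finite-sample results are those for logistic regression by Bach (2010), Ostrovskii and Bach (2021) and Chardon, Lerasle and Mourtada (2024). For the unpenalized estimator they require enough information for a maximizer to exist, which fails in the tails. We borrow from the first two papers the device of comparing Hessians at nearby parameters. Our analysis of the extreme thresholds builds on Owen's (2007) observation that a very unbalanced logistic regression sees the rare cases only through their mean covariate. Covariate-dependent tail indices are studied by Wang and Tsai (2009), and Yang (2026) tests for them through the covariates of the exceedances.

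Section 2 introduces the model. Section 3 contains the positive results, and Sections 4 and 5 the two failures. The inequality is proved in the Appendix.

## 2 Semiparametric distribution regression

Let $\Lambda$ be the logistic or the standard normal distribution function, with density $\lambda$. The model states that, for every $y\in\mathbb R$ and some $\beta(y)\in\mathbb R^p$,

$$\mathbb P(Y\le y\mid X)=\Lambda(X^\top\beta(y))\quad\text{a.s.} \tag{2.1}$$

No continuity in $y$ is assumed. For each $x'$ in the support of $X$, the function $y\mapsto x'^\top\beta(y)$ is nondecreasing. Hence $\beta$ is locally bounded if the support spans $\mathbb R^p$.

Given i.i.d. observations $(X_i,Y_i)$ and a threshold $y$, define the labels $J_i=1\{Y_i\le y\}$ and the log-likelihood of the first $m$ observations,

$$\mathcal L_m(b)=\sum_{i\le m}\big\{J_i\log\Lambda(X_i^\top b)+(1-J_i)\log\Lambda(-X_i^\top b)\big\}.$$

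We estimate $F(y)=\Lambda(x^\top\beta(y))$ by a limit point $\hat F_m(y)$ of $\Lambda(x^\top b_k)$ along a sequence with $\mathcal L_m(b_k)\to\sup\mathcal L_m$. Any choice that is a measurable function of $(X_i,J_i)_{i\le m}$ is allowed. If all labels are equal, we take their common value. When a unique maximizer exists, this is the usual estimator.

The gradient of $\mathcal L_m$ is $\sum_{i\le m}\psi(J_i,X_i^\top b)X_i$, where the score $\psi$ and its conditional variance $w$ are

$$\psi(j,u)=\frac{(j-\Lambda(u))\lambda(u)}{\Lambda(u)\Lambda(-u)},\qquad w(u)=\frac{\lambda(u)^2}{\Lambda(u)\Lambda(-u)}.$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $y$.

## 3 Relevant differences on the whole real line

Consider two independent i.i.d. samples of sizes $n_1,n_2$, where $n=n_1+n_2$ and $n_1/n\to\vartheta\in(0,1)$. Fix $\epsilon\in(0,1)$ and define, for $t\in[\epsilon,1]$,

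$$f=F_1-F_2,\qquad M^2=\int_{\mathbb R}f^2\,dy,\qquad \hat f(t,y)=\hat F_{1,\lfloor n_1t\rfloor}(y)-\hat F_{2,\lfloor n_2t\rfloor}(y),$$

$$\hat T_n(t)=\int_{\mathbb R}\hat f(t,y)^2\,dy,\qquad \hat V_n^2=\int_\epsilon^1\{\hat T_n(t)-\hat T_n(1)\}^2\,dt .$$

The test of DMW with $I=\mathbb R$ rejects if

$$\hat T_n(1)>\Delta^2+q_{1-\alpha}\hat V_n . \tag{3.1}$$

Here $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\mathbb B(1)/[\int_\epsilon^1(\mathbb B(t)/t-\mathbb B(1))^2dt]^{1/2}$ for a standard Brownian motion $\mathbb B$, and $\alpha<1/2$.

The *rounded test* first replaces every fitted value $\hat F_{\ell,m}(y)\le\delta_n$ by $0$ and every fitted value $\ge1-\delta_n$ by $1$, and then applies (3.1). We write $\tilde f$ and $\tilde T_n$ for the rounded versions of $\hat f$ and $\hat T_n$.

**Assumption 3.1.** In both populations the following holds.

1. Model (2.1) is correct.
2. $X=(D,Z)$, where $Z$ is bounded, and $D$ has first coordinate $1$ and takes finitely many values, which span its coordinate space.
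3. With $x=(d,z)$, the measure $\mathbb P(D=d,Z\in\cdot)$ dominates a positive multiple of Lebesgue measure on a ball centered at $z$. The component $Z$ may be absent, in which case this means $\mathbb P(D=d)>0$.

No conditional density and no uniform lower bound on the information matrix are required.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\gamma\in(2/3,1)$.*

*(a) Suppose that $\int|y|^\gamma dF_\ell(y)<\infty$ for $\ell=1,2$, and that*

$$n\delta_n/(\log n)^4\to\infty,\qquad \sqrt n\,\delta_n^{2-1/\gamma}\to0 . \tag{3.2}$$

*Then, with the finite constant $\tau$ defined in (3.9),*

$$\{\sqrt n(\tilde T_n(t)-M^2)\}_{t\in[\epsilon,1]}\leadsto\{\tau\,\mathbb B(t)/t\}_{t\in[\epsilon,1]}\quad\text{in }\ell^\infty[\epsilon,1]. \tag{3.3}$$

*The rejection probability of the rounded test tends to $0$ if $M<\Delta$, to $\alpha$ if $M=\Delta$ and $\tau>0$, and to $1$ if $M>\Delta$.*

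*(b) If $\mathbb E|Y|^\gamma<\infty$ in both populations, the same conclusions hold for $\hat T_n$ and the test (3.1).*

*Proof.* Put $L=8\log n$ and $\sigma_\ell^2=F_\ell(1-F_\ell)$, and let $m$ range over $\lfloor\epsilon n_\ell\rfloor\le m\le n_\ell$. We use two bounds from Corollary A.3. First, for all large $n$ and all $y$,

$$\mathbb E\max_m\big(\hat F_{\ell,m}(y)-F_\ell(y)\big)^2\le C\Big(\frac{\sigma_\ell^2(y)}n+\frac{L^4}{n^2}\Big). \tag{3.4}$$

Second, with probability tending to one, simultaneously for all $y$ and $m$,

$$|\hat F_{\ell,m}(y)-F_\ell(y)|\le C\Big(\frac{L\sigma_\ell(y)}{\sqrt n}+\frac{L^4}n\Big). \tag{3.5}$$

Let $h(y)=\min(1,|y|^{-\gamma})$, $y_n=n^{1/\gamma}$ and $\rho_n=n^{1/\gamma-2}$. Since $\gamma>2/3$, we have $\int h^{3/2}<\infty$ and $L^k\rho_n=o(n^{-1/2})$ for every $k$. Moreover,

$$\int_{|y|>y_n}h^2+\frac1n\int_{|y|\le y_n}h+\frac{y_n}{n^2}\le C\rho_n . \tag{3.6}$$

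In both parts of the theorem,

$$|F_\ell(y)-1\{y\ge0\}|\le Ch(y),\qquad\text{and hence}\qquad |f|+\sigma_\ell^2\le Ch. \tag{3.7}$$

In (a) this is Markov's inequality. For (b), Assumption 3.1 gives $\mathbb P(X^\top b\ge x^\top b)\ge c$ for all $b$. Therefore $\mathbb P(Y\le y)\ge cF_\ell(y)$ and $\mathbb P(Y>y)\ge c(1-F_\ell(y))$, and Markov's inequality applies again.

*Step 1: a growing window.* Using only (3.4) and (3.7), we show that $T_n^\circ(t)=\int_{|y|\le y_n}\hat f(t,y)^2dy$ satisfies (3.3). By (3.4) and (3.6), uniformly in $t$,

$$T_n^\circ(t)-M^2=2\int_{|y|\le y_n}f(y)\{\hat f(t,y)-f(y)\}\,dy+O_{\mathbb P}(L^4\rho_n).$$

In population $\ell$, let $\mathcal I(y)=\mathbb E[w(X^\top\beta(y))XX^\top]$, which is positive definite, and

$$\varphi_{\ell i}(y)=\lambda(x^\top\beta(y))\,x^\top\mathcal I(y)^{-1}X_i\,\psi(J_i,X_i^\top\beta(y)).$$

Define

$$R_n(y)=\sqrt n\max_{\ell,m}\Big|\hat F_{\ell,m}(y)-F_\ell(y)-\frac1m\sum_{i\le m}\varphi_{\ell i}(y)\Big|.$$

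For fixed $y$ we have an ordinary binary regression. Almost surely, its maximizer $\hat\beta_m$ exists for large $m$, converges to $\beta(y)$, and satisfies $\hat\beta_m-\beta(y)=(\mathcal I(y)+o(1))^{-1}\nabla\mathcal L_m(\beta(y))/m$. With Doob's inequality this gives $R_n(y)\to0$ in probability.

The central limit theorem, Fatou's lemma and (3.4) now yield $\mathbb E\varphi_{\ell1}(y)^2\le Ch(y)$. Thus $\mathbb ER_n(y)^2\le C(h(y)+L^4/n)$, and in particular $\mathbb ER_n(y)\to0$. By dominated convergence,

$$\int_{|y|\le y_n}|f|\,\mathbb ER_n\le C\int h\min\{\mathbb ER_n,Ch^{1/2}\}+CL^2\sqrt n\,\rho_n\to0 .$$

The centered variables $\Phi_{\ell i}=2\int_{\mathbb R} f\varphi_{\ell i}\,dy$ are square integrable by Minkowski's inequality. As $\int_{|y|>y_n}h^{3/2}\to0$, we obtain uniformly in $t$

$$T_n^\circ(t)-M^2=\frac1{\lfloor n_1t\rfloor}\sum_{i\le n_1t}\Phi_{1i}-\frac1{\lfloor n_2t\rfloor}\sum_{i\le n_2t}\Phi_{2i}+o_{\mathbb P}(n^{-1/2}). \tag{3.8}$$

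Donsker's theorem proves the claim, with

$$\tau^2=\operatorname{Var}(\Phi_{11})/\vartheta+\operatorname{Var}(\Phi_{21})/(1-\vartheta). \tag{3.9}$$

*Step 2: removing the window.* In case (b), with probability tending to one all observations lie in $[-y_n,y_n]$. Then $\hat T_n=T_n^\circ$.

In case (a), work on the event (3.5). There $|\hat F_{\ell,m}(y)-1\{y\ge0\}|\le C(h(y)+L^4/n)$. For $|y|>y_n$ this is eventually smaller than $\delta_n$, so $\tilde f(t,y)=0$. For $|y|\le y_n$ we have

$$|\tilde f-\hat f|\le C\min\{\delta_n,h+L^4/n\},\qquad |\tilde f|+|\hat f|\le C(h+L^4/n).$$

By (3.6) and (3.2),

$$\sup_t|\tilde T_n(t)-T_n^\circ(t)|\le C\int h\min(\delta_n,h)+CL^8\rho_n\le C\delta_n^{2-1/\gamma}+CL^8\rho_n=o(n^{-1/2}).$$

This proves (3.3) in both cases. The normalizer is therefore $O_{\mathbb P}(n^{-1/2})$, which settles $M\ne\Delta$. The case $M=\Delta$ follows from the continuous mapping theorem. ∎

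**Remark 3.1.** The choice $\delta_n=(\log n)^5/n$ satisfies (3.2) for every $\gamma>2/3$. If $F_1$ and $F_2$ have finite means, one may take $\delta_n=n^{-3/4}$.

**Remark 3.2.** The exponent in (a) is dictated by the case without covariates. If $1-F_1(y)\sim y^{-a}$ with $1/2<a\le2/3$ and all other tails are light, then $\Phi_{11}$ grows like $Y^{1-a}$ and $\tau^2=\infty$. The next section shows that the marginal moment in (b) cannot be lowered below $2/3$, however many moments $F_1$ and $F_2$ have. We do not treat the boundary case $\gamma=2/3$ or unbounded covariates.

## 4 Heavy tails at other covariate values

Take the logistic link. In the first population let $X=(1,Z)$ with $Z$ uniform on $[0,1]$. For $a,\kappa>0$ put $\beta(y)=(a,\kappa)\log y$ if $y\ge1$ and $\beta(y)=(y-1,0)$ if $y<1$. The upper tail is log-logistic:

$$\mathbb P(Y>y\mid Z)=\frac1{1+y^{a+\kappa Z}},\qquad y\ge1 . \tag{4.1}$$

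Let $x=(1,z)$ with $0<z<1$, and put $s=\kappa z$. The tail index is $a+s$ at $x$, and $a$ at the edge of the covariate range. The second population may be any that satisfies Assumption 3.1 and $\mathbb E|Y|<\infty$.

To describe the limits, let $E_1,E_2,\dots$ be standard exponential and $U_1,U_2,\dots$ uniform on $[0,1]$, all independent. Let $A(j,t)=\{i\le j:U_i\le t\}$, and let $\bar E_A$ be the mean of the $E_i$ over a nonempty set $A$. Define

$$R=\sup_{j\ge1}\frac{E_1+\dots+E_j}j,\qquad R_\epsilon=\sup_{j\ge1,\ t\in[\epsilon,1]}\bar E_{A(j,t)}\ \ge R,$$

where empty sets are omitted. For $\mu>1$, let $\pi(\mu)$ be the solution in $(0,1)$ of $\pi=e^{-\mu(1-\pi)}$. This is the extinction probability of a branching process with Poisson offspring of mean $\mu$. A classical ruin calculation (cf. Feller, 1971, Chapter XII) gives

$$\mathbb P(R>\mu)=\pi(\mu). \tag{4.2}$$

Indeed, $\exp\{(1-\pi)\sum_{i\le j}(E_i-\mu)\}$ is a martingale tending to zero. The overshoot of the walk over $0$ is standard exponential, so optional stopping yields $1=\mathbb P(R>\mu)/\pi$.

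**Theorem 4.1.** *Suppose that $a<2/3<a+s$. Put $\mu_1=4s/(2-3a)$. Put $\mu_0=2s/(1-2a)$ if $a<1/2$, and $\mu_0=\infty$ otherwise.*

*(a) We have*

$$\frac{\log\max\{1,\sqrt n\,|\hat T_n(1)-M^2|\}}{\log n}\ \xrightarrow{\ \mathcal D\ }\ \max\Big\{0,\ \frac{1-2s/R}{a}-\frac32\Big\},$$

*and the limit is positive with probability $\pi(\mu_1)$. If $a<1/2$, then $\mathbb P(\hat T_n(1)>B)\to\pi(\mu_0)$ for every $B>M^2$.*

*(b) If $q_{1-\alpha}^2(2^{-1/2}-\epsilon)>1$, the rejection probability of the test (3.1) converges to*

$$\begin{cases}0,& M<\Delta,\\ \alpha\,\mathbb P(R_\epsilon<\mu_1),& M=\Delta\text{ and }\tau>0,\\ \mathbb P(R_\epsilon<\mu_0),& M>\Delta.\end{cases}$$

*In particular, for $a<1/2$ the limiting power is at most $1-\pi(\mu_0)<1$.*

The condition in (b) holds for the values $\epsilon=0.1$ and $q_{0.95}=1.7546$ used by DMW.

*Proof.* Fix $\gamma$ with $2/3<\gamma<\min(1,a+s)$. Step 1 of the preceding proof applies. With probability tending to one,

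$$\hat T_n(t)=T_n^\circ(t)+Q(t),\qquad Q(t)=\int_{y_n}^\infty\{1-\hat F_{1,\lfloor n_1t\rfloor}(y)\}^2\,dy .$$

From now on all observations belong to the first sample. Its marginal tail is $\bar G(y)\sim y^{-a}/(\kappa\log y)$.

*Step 1: the fit at an extreme threshold.* Let $y\ge y_n$, and suppose that $k\ge1$ of the first $m$ outcomes exceed $y$. Let $\theta$ be the reciprocal of the mean of their covariates. We claim that

$$1-\hat F_{1,m}(y)=(1+o_{\mathbb P}(1))\,\frac{k\theta}m\,e^{-\theta z}, \tag{4.3}$$

uniformly over all such $y$ and $m$ for which $(\log n)^{1/2}\le\theta\le(\log n)^2$.

With probability tending to one, $k/m\le n^{-a}$ for all these $y$ and $m$, and the empirical distribution functions of $Z_1,\dots,Z_m$ are within $n^{-1/3}$ of the uniform one. Parametrize the log-odds of an exceedance at covariate $z'$ as $\log(k\theta/m)+u-(1+v)\theta z'$. Up to an additive constant, and uniformly for $|u|,|v|\le1/2$, the log-likelihood divided by $k$ is

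$$u-v-\frac1k\sum_{i\le m}\log\Big(1+\frac{k\theta}me^{u-(1+v)\theta Z_i}\Big)=u-v-\frac{e^u}{1+v}+O(\varrho),$$

where $\varrho=\theta^2n^{-a}+\theta n^{-1/3}+e^{-\theta/2}$. The leading term has a maximum at $(0,0)$ with negative definite Hessian. By strict concavity, the log-likelihood has a unique maximizer, and it satisfies $|u|+|v|=O(\sqrt\varrho)$. Since $\theta\sqrt\varrho\to0$, this proves (4.3).

*Step 2: covariates of the largest observations.* Order the outcomes as $Y_{(1)}>Y_{(2)}>\cdots$, with associated covariates $Z_{(j)}$. Reusing the notation of the limit, let $U_j$ be the sample index of $Y_{(j)}$ divided by $n_1$, and let $E_j=\kappa Z_{(j)}\log Y_{(j)}$. For $Y_{(j+1)}\le y<Y_{(j)}$, the exceedances among the first $\lfloor n_1t\rfloor$ observations are those with ranks in $A(j,t)$.

Given all outcomes, the $E_j$ are independent. If $Y_{(j)}=y>1$, then by (4.1) the density of $E_j$ is proportional to

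$$(a+u/\log y)\,e^{-u}\,(1+y^{-a}e^{-u})^{-2},\qquad 0\le u\le\kappa\log y .$$

As $y\to\infty$, this density converges to $e^{-u}$ and is bounded by $Ce^{-u}$. Hence, for fixed $K$, the vector $(U_j,E_j)_{j\le K}$ converges in law to its counterpart in the definition of $R_\epsilon$.

Choose $\delta\in(0,1)$ with $a+s/(1+\delta)\ge\gamma$. By Hoeffding's (1963) inequality for sampling without replacement, $|A(j,\epsilon)|\ge\epsilon j/2$ except with probability $e^{-cj}$. For each $j$ there are at most $j$ distinct nonempty sets $A(j,t)$. A conditional Chernoff bound therefore shows that, outside an event of probability at most $\sum_{j>K}Cje^{-cj}$,

$$|\bar E_{A(j,t)}-1|\le\delta\quad\text{for all }t\in[\epsilon,1]\text{ and all }j>K\text{ with }Y_{(j)}>y_n . \tag{4.4}$$

On this event, every threshold $y_n\le y<Y_{(K+1)}$ has

$$\kappa\log y/(1+\delta)\le\theta\le\kappa\log Y_{(1)}/(1-\delta)=O_{\mathbb P}(\log n).$$

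The supremum over $y$ of the ratio of the empirical tail to $\bar G(y)$ is $O_{\mathbb P}(1)$ (Daniels, 1945). By (4.3), these thresholds contribute at most

$$O_{\mathbb P}(\log^2n)\int_{y_n}^\infty y^{-2\gamma}dy=o_{\mathbb P}(n^{-1/2})$$

to $\sup_tQ(t)$.

In the limit model, the same bounds show that $\bar E_{A(j,t)}\to1$ almost surely, uniformly in $t$. Since $R>1$ almost surely, the suprema $R$ and $R_\epsilon$ are attained, and so their laws have no atoms. It therefore suffices to keep only the ranks $j\le K$, let $n\to\infty$, and then let $K\to\infty$.

*Step 3: the first $K$ ranks.* By regular variation of $\bar G$, we have $\log Y_{(1)}/\log n\to1/a$ in probability. Also the spacings $g_j=(Y_{(j)}-Y_{(j+1)})/Y_{(1)}$, $j\le K$, converge jointly in law to strictly positive variables.

For a nonempty $A\subset\{1,\dots,K\}$, let $\theta_A$ be the reciprocal of the mean of $Z_{(j)}$ over $A$. Define

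$$W_A=Y_{(1)}\,(|A|\theta_A/n_1)^2e^{-2z\theta_A},\qquad W_\emptyset=0 .$$

By (4.3), the thresholds $y\ge Y_{(K+1)}$ contribute, uniformly in $t$,

$$Q_K(t)=(1+o_{\mathbb P}(1))\,t^{-2}\sum_{j\le K}g_jW_{A(j,t)} . \tag{4.5}$$

As $\theta_A=(1+o_{\mathbb P}(1))\kappa\log n/(a\bar E_A)$, we have

$$\frac{\log W_A}{\log n}=\chi(\bar E_A)+o_{\mathbb P}(1),\qquad \chi(r)=\frac{1-2s/r}a-2 . \tag{4.6}$$

The function $\chi$ is strictly increasing. It exceeds $-1/2$ exactly when $r>\mu_1$, and it is positive exactly when $r>\mu_0$. Both $\mu_0$ and $\mu_1$ exceed $1$. Since $T_n^\circ(1)-M^2=O_{\mathbb P}(n^{-1/2})$, part (a) follows from (4.2), (4.5) and (4.6) with $t=1$.

*Step 4: the test does not reject when $Q$ dominates.* Let $A^*$ maximize $\bar E_A$ among the nonempty sets $A(j,t)$ with $j\le K$ and $t\in[\epsilon,1]$. In the limit, distinct sets have distinct means. Hence

$$Q_K(t)=W_{A^*}\{t^{-2}N(t)+o_{\mathbb P}(1)\},\qquad N(t)=\sum_{j\le K}g_j1\{A(j,t)=A^*\}.$$

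Let $\mu=\mu_1$ if $M=\Delta$, and $\mu=\mu_0$ otherwise. On the event $\bar E_{A^*}>\mu$, all other terms in $\hat T_n(t)-\Delta^2$ are $o_{\mathbb P}(W_{A^*})$. Rejection then requires

$$N(1)>q_{1-\alpha}\Big[\int_\epsilon^1\{t^{-2}N(t)-N(1)\}^2dt\Big]^{1/2}+o_{\mathbb P}(1). \tag{4.7}$$

If $N(1)=0$, then $N\ge\min_jg_j$ on one of the intervals into which $U_1,\dots,U_K$ divide $[\epsilon,1]$. The integral is then bounded away from zero in probability, so (4.7) fails asymptotically.

If $N(1)>0$, then $A^*=\{1,\dots,j\}$ for some $j$, and $N(1)=g_j$. For $t<\max_{i\le j}U_i$ we have $N(t)=0$, and for all other $t$ we have $N(t)\ge N(1)$. In either case $|t^{-2}N(t)-N(1)|\ge N(1)$ when $t\le2^{-1/2}$. By the condition on $q_{1-\alpha}$, (4.7) again fails asymptotically.

*Step 5: the remaining event.* Suppose $\bar E_{A^*}<\mu$. If $M\ne\Delta$, then $\hat T_n(t)\to M^2$ uniformly in probability on this event, and the test decides correctly. If $M=\Delta$, then $Q=o_{\mathbb P}(n^{-1/2})$ there, and the decision is asymptotically that based on $T_n^\circ$.

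It remains to show that the partial sums in (3.8) are asymptotically independent of $(U_j,E_j)_{j\le K}$. Fix $K'$ and choose $y_n'$ with $n_1\bar G(y_n')=K'$. Replace each observation with $Y_i>y_n'$ by an independent draw from the law of $(X,Y)$ given $Y\le y_n'$. The new sample is independent of the positions and values of the removed observations. These determine $(U_j,E_j)_{j\le K}$ whenever at least $K$ observations are removed, an event whose limiting probability tends to one as $K'\to\infty$. By the Cauchy–Schwarz inequality, the expected maximal change in the partial sums of the $\Phi_{1i}$ is at most

$$\big(n_1K'\,\mathbb E[\Phi_{11}^21\{Y_1>y_n'\}]\big)^{1/2}+CK'=o(\sqrt n).$$

Letting $K'\to\infty$ gives the independence, and (b) follows. ∎

**Remark 4.1.** The largest outcomes come from covariates within $O(1/\log n)$ of the edge. A constant-factor fluctuation in their positions changes the fitted slope by a multiple of $\log n$, and so changes the fitted probability at $x$ by a power of $n$. The self-normalizer explodes along with the statistic, which preserves the level but costs power.

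For $a=0.1$ and $s=1$, both $F_1$ and $F_2$ have finite means, yet the estimate diverges with limiting probability $\pi(2.5)\approx0.107$. This probability stays positive however large $s$ is. By Theorem 3.1(a), the rounded test is consistent and has asymptotic level $\alpha$ throughout the range of Theorem 4.1.

## 5 Dummy regressors evaluated at their mean

It is common to set a dummy regressor to its mean, as DMW do with a part-time indicator. This violates part 3 of Assumption 3.1. Their theory for a fixed compact window is unaffected, but without a window the level can be lost completely.

**Theorem 5.1.** *Let $X=(1,D)$, where $D$ is a nondegenerate Bernoulli variable, and let $x=(1,z)$ with $0<z<1$. For the logistic link, suppose that $z\ne1/2$. There are two populations satisfying (2.1), with $\mathbb Ee^{|Y|/2}<\infty$ and $M>0$, such that for $\Delta=M$ and $n_1=n_2$*

$$\limsup_{n\to\infty}\mathbb P\big(\hat T_n(1)>\Delta^2+q_{1-\alpha}\hat V_n\big)=1 .$$

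*The same holds for the rounded test under (3.2).*

*Proof.* After relabeling the groups, assume $\omega=1-z\le1/2$. Let $F_2(y)=\Lambda(y-1)$ for $y<1$ and $F_2(y)=\Lambda(\lfloor y\rfloor)$ for $y\ge1$. We use this distribution function for both groups of population 2 and for the group $D=1$ of population 1.

The group $D=0$ of population 1 has distribution function $F_2$ on $(-\infty,1)$ and $\Lambda(u_j)$ on $[j,j+1)$. The increasing sequence $u_j>j$ is chosen below. Then $F_1=\Lambda(\omega u_j+zj)>F_2$ on $[j,j+1)$, and

$$B_j:=\int_j^\infty\{(1-F_2)^2-f^2\}\,dy\ge\int_j^{j+1}(1-F_1)(1-F_2)\,dy\ge\Lambda(-j)\Lambda(-\omega u_j-j).$$

Suppose $u_1,\dots,u_{j-1}$ have been chosen, and define

$$\Xi(t)=\int_{-\infty}^j(\hat f(t,y)^2-f^2)\,dy+\int_j^\infty\{(1-\hat F_{2,\lfloor n_2t\rfloor})^2-(1-F_2)^2\}\,dy .$$

Its law does not depend on $u_j,u_{j+1},\dots$, and $\sup_t|\Xi(t)|=O_{\mathbb P}(n^{-1/2})$. To see the latter, note that the model is saturated, so the fit at $x$ lies between the two groupwise empirical distribution functions. These have $L^2(\mathbb R)$ error $O_{\mathbb P}(n^{-1/2})$, uniformly in $t$, by Doob's inequality. This covers all thresholds at which the two groups have the same distribution function. On $[1,j)$ there are only finitely many distinct binary regressions, and the delta method applies.

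Now take $n_1=n_2=\lfloor1/\{j\Lambda(-u_j)\}\rfloor$ and let $u_j\to\infty$ with $j$ fixed. The lower bound on $B_j$ is $n^{-\omega+o(1)}$ for the logit and $n^{-\omega^2+o(1)}$ for the probit. Thus $\sqrt nB_j\to\infty$.

With probability at least $1-1/j-o(1)$, no outcome in group $D=0$ of the first sample exceeds $j$, and each group has an outcome below $j$ among the first $\lfloor\epsilon n_1\rfloor$ observations. For $y\ge j$, the fitted index of group $0$ then tends to $+\infty$ along any maximizing sequence, while that of group $1$ stays bounded below. Hence $\hat F_{1,m}(y)=1$ for all $y\ge j$ and all $m\ge\lfloor\epsilon n_1\rfloor$, so

$$\hat T_n(t)-M^2=B_j+\Xi(t).$$

We can therefore fix $u_j$ so large that $\sup_t|\hat T_n(t)-M^2-B_j|\le B_j/j$ with probability at least $1-2/j$. On this event $\hat T_n(1)-M^2\ge(1-1/j)B_j$ and $\hat V_n\le2B_j/j$, so the test rejects for large $j$.

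Rounding changes $\hat T_n(t)$ by at most $4\delta_n$ times the range of the pooled outcomes. This is $O_{\mathbb P}(\delta_n\log n)=o_{\mathbb P}(n^{-1/2})$, uniformly in the choice of the $u_j$. The same construction therefore applies to the rounded test. ∎

## A Appendix

We prove (3.4) and (3.5). Consider one population satisfying Assumption 3.1, with sample size $n$. Let $\lfloor\epsilon n\rfloor\le m\le n$, $L=8\log n$ and $\sigma^2=F(1-F)$.

Both links satisfy $\Lambda(-|u|)+\lambda(u)\le Ce^{-|u|}$ and

$$|\psi(j,u)|\le C(1+|u|),\qquad cw(u)\le-\partial_u\psi(j,u)\le1,\qquad w(u)\ge c\lambda(u), \tag{A.1}$$

$$w(u')\ge cw(u)\quad\text{if }|u'|\le|u|, \tag{A.2}$$

$$w(u')\asymp w(u)\ \text{ and }\ \lambda(u')\asymp\lambda(u)\quad\text{if }|u|\le L,\ |u'-u|\le1/L. \tag{A.3}$$

For the logit, these follow from $-\partial_u\psi=w=\lambda\asymp e^{-|u|}$. For the probit, $w(u)\asymp(1+|u|)\lambda(u)$, and $-\partial_u\psi(0,u)$ is the derivative of the normal hazard rate. This derivative lies in $(0,1)$, tends to $1$ at $+\infty$, and is equivalent to $|u|\lambda(u)$ at $-\infty$. The case $j=1$ is symmetric.

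For $v=(v_D,v_Z)\in\mathbb R^p$ put $r(v)=|x^\top v|+\|v_Z\|$. Under separation, an estimation error $v$ can be arbitrarily large while $r(v)$ is small. The first lemma replaces $v$ by a short vector with the same signs. It is related to the boundedness of weighted least squares maps over all positive weights (Stewart, 1989).

**Lemma A.1.** *For every $v$ there is a $v'$ with $\|v'\|\le Cr(v)$ and the following property. For every $x'=(e,z')$ in the support of $X$, the number $x'^\top v'$ lies between $0$ and $x'^\top v$, and it equals $x'^\top v$ if $e=d$.*

*Proof.* If $r(v)=0$, take $v'=0$. Otherwise let $\mathcal D$ be the set of values of $D$, and put $\rho=(1+\operatorname{ess\,sup}\|Z\|)\,r(v)$. Then $|d^\top v_D|\le\rho$ and $|z'^\top v_Z|\le\rho$.

There are only finitely many subsets of $\mathcal D$ and finitely many sign patterns. Hence some $K\ge1$ has the following two properties for every nonempty $\mathcal D'\subset\mathcal D$, with span $\mathcal S$ and orthogonal projection $P$ onto $\mathcal S$.

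- For every vector $o$, we have $\|Po\|+\max_{e\in\mathcal D}|e^\top Po|\le K\max_{e\in\mathcal D'}|e^\top o|$.
- If $o\perp\mathcal S$ and $e^\top o\ne0$ for all $e\in\mathcal D\setminus\mathcal S$, then some $o'\perp\mathcal S$ with $\|o'\|\le K$ gives these $e$ the same signs and satisfies $1\le|e^\top o'|\le K$ for them.

Put $\rho_j=(6K^2)^j\rho$ and $\mathcal S_j=\operatorname{span}\{e\in\mathcal D:|e^\top v_D|\le\rho_j\}$. These spaces increase and contain $d$, so $\mathcal S_j=\mathcal S_{j+1}=:\mathcal S$ for some $j\le p$. Then $|e^\top Pv_D|\le K\rho_j$ for all $e\in\mathcal D$, whereas $|e^\top v_D|>6K^2\rho_j$ for $e\notin\mathcal S$.

Apply the second property to $o=v_D-Pv_D$, and set $v'=(Pv_D+2K\rho_jo',\,v_Z)$. For $e\in\mathcal S$ we have $e^\top v_D'=e^\top v_D$. For $e\notin\mathcal S$, the two numbers have the same sign, and $\rho\le|e^\top v_D'|\le3K^2\rho_j\le|e^\top v_D|$. Adding $z'^\top v_Z$ to both proves the claim. ∎

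**Theorem A.2.** *For all sufficiently large $n$, all $y\in\mathbb R$ and all $\zeta\ge1$,*

$$\mathbb P\Big(\max_m|\hat F_m(y)-F(y)|>C\zeta\frac{\sigma(y)}{\sqrt n}+C\zeta^2\frac{L^2}n\Big)\le C(e^{-\zeta}+n^{-7}).$$

*Proof.* Write $\beta=\beta(y)$, $u=x^\top\beta$, $u_i=X_i^\top\beta$ and $w_L(\cdot)=w(\cdot)1\{|\cdot|\le L\}$. Define

$$H=n\,\mathbb E[w_L(u_1)X_1X_1^\top]+L^2\,\mathrm{Id},\qquad \xi=1+\max_m\Big\|H^{-1/2}\sum_{i\le m}\psi(J_i,u_i)1\{|u_i|\le L\}X_i\Big\|.$$

After multiplication by $H^{-1/2}$, the summands are i.i.d., centered and bounded by $C$, and their total covariance is at most $\mathrm{Id}$. Bernstein's maximal inequality gives $\mathbb P(\xi>C\zeta)\le Ce^{-\zeta}$. It therefore suffices to prove, outside an event of probability $Cn^{-7}$, that

$$\max_m|\hat F_m(y)-F(y)|\le C\xi\,\sigma(y)/\sqrt n+C\xi^2L^2/n. \tag{A.4}$$

*Step 1: four events.* Each of the following holds for all $m$, except with probability $Cn^{-7}$.

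(i) *For a constant $\eta>0$ and all $b,v\in\mathbb R^p$, at least $4\eta m$ indices $i\le m$ satisfy*

$$D_i=d,\qquad X_i^\top b\ge x^\top b,\qquad |X_i^\top v|\ge\eta\,r(v).$$

On the ball of Assumption 3.1, the second condition retains at least half of the volume. The third removes at most a slab of width $O(\eta)$, uniformly in $v$. For small $\eta$, the three conditions thus have probability at least $5\eta$. They define a Vapnik–Chervonenkis class, so (i) fails with exponentially small probability.

(ii) Choose $g\in(0,\eta]$ with binary entropy less than $\eta\log2$, and $y_0$ with $\mathbb P(|Y|\ge y_0)\le g/4$. *At most $gm$ indices have $Y_i\le-y_0$, and at most $gm$ have $X_i^\top\beta(-y_0)>0$. The same holds for $Y_i>y_0$ and for $X_i^\top\beta(y_0)<0$.* Each of these four conditions has probability at most $g/2$, so Hoeffding's inequality applies.

(iii) *$J_i=1\{u_i>0\}$ whenever $|u_i|>L$.* This fails with probability at most $n\Lambda(-L)$.

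(iv) *$\sum_{i\le m}w_L(u_i)X_iX_i^\top+L^2\,\mathrm{Id}\succeq(\epsilon/4)H$.* The expectation of the left side dominates $(\epsilon/2)H$. After multiplication by $H^{-1/2}$ on both sides, each entry of the sum has summands bounded by $C/L^2$ and variance at most $C/L^2$. By Bernstein's inequality, (iv) fails with probability at most $Ce^{-cL^2}$.

We work on the intersection of these events.

*Step 2: the score equation.* The function $\mathcal L_m$ is bounded above and has a bounded Hessian, so its gradient tends to zero along any maximizing sequence. Let $b$ be a sufficiently late member of such a sequence. By (iii), the indices with $|u_i|>L$ contribute at most $Cn^{-7}$ to $\nabla\mathcal L_m(\beta)$. Hence

$$\|H^{-1/2}\{\nabla\mathcal L_m(\beta)-\nabla\mathcal L_m(b)\}\|\le\xi .$$

Let $v=b-\beta$ and $r=r(v)$, and take $v'$ from Lemma A.1. Put

$$\Gamma=\{\nabla\mathcal L_m(\beta)-\nabla\mathcal L_m(b)\}^\top v',\qquad N^2=\sum_{i\le m}w_L(u_i)(X_i^\top v')^2 .$$

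By the Cauchy–Schwarz inequality and (iv), $\Gamma\le C\xi(N+Lr)$. On the other hand, $\psi(j,\cdot)$ is decreasing and $X_i^\top v'$ lies between $0$ and $X_i^\top v$. Thus (A.1) gives

$$\Gamma\ge\sum_{i\le m}X_i^\top v'\{\psi(J_i,u_i)-\psi(J_i,u_i+X_i^\top v')\}\ge c\sum_{i\le m}(X_i^\top v')^2\int_0^1w(u_i+sX_i^\top v')\,ds . \tag{A.5}$$

Since $|X_i^\top v'|\le Cr$, (A.3) shows that $\Gamma\ge cN^2/(1+Lr)$. Combining the two bounds on $\Gamma$ and using $\xi\ge1$, we get

$$N\le C\xi(1+Lr),\qquad \Gamma\le C\xi^2(1+Lr). \tag{A.6}$$

*Step 3: curvature near $x$.* If $|y|\le y_0$, the $u_i$ are bounded, and (i) gives $N^2\ge cnr^2$.

Now let $y<-y_0$; the case $y>y_0$ is symmetric. By (ii) and comparison with the fit that has only an intercept, $\mathcal L_m(b)>-\eta m\log2$. Therefore fewer than $\eta m$ indices have $J_i=0$ and $X_i^\top b>0$. Using (ii) again, all but $3\eta m$ indices satisfy both $X_i^\top\beta\le0$ and $X_i^\top b\le0$.

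Put $b_s=\beta+sv$. By (i), for each $s\in[0,1]$ at least $\eta m$ indices satisfy

$$D_i=d,\qquad x^\top b_s\le X_i^\top b_s\le0,\qquad |X_i^\top v|\ge\eta r .$$

For these indices $X_i^\top v'=X_i^\top v$, and $w(X_i^\top b_s)\ge cw(x^\top b_s)$ by (A.2). Taking $s=0$ gives

$$N^2\ge cn\,w_L(u)\,r^2, \tag{A.7}$$

which thus holds for every $y$. Integrating over $s$ in (A.5) and using $w\ge c\lambda$ gives, for $|y|>y_0$,

$$\Gamma\ge cnr^2\int_0^1\lambda(x^\top b_s)\,ds\ge cnr\,|\Lambda(x^\top b)-F(y)|. \tag{A.8}$$

*Step 4: conclusion.* Let $e_b=|\Lambda(x^\top b)-F(y)|$. There are four cases.

- If $Lr\le1$ and $|u|>L$, then $e_b\le Cn^{-8}$.
- If $Lr\le1$ and $|u|\le L$, then (A.3), (A.6) and (A.7) give $e_b\le C\lambda(u)r\le C\xi\lambda(u)/\sqrt{nw(u)}=C\xi\sigma(y)/\sqrt n$.
- If $Lr>1$ and $|y|>y_0$, then (A.6) and (A.8) give $e_b\le C\xi^2L/n$.
- If $Lr>1$ and $|y|\le y_0$, then $cnr^2\le N^2\le C\xi^2L^2r^2$, so $e_b\le1\le C\xi^2L^2/n$.

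Passing to the limit along the maximizing sequence proves (A.4). ∎

**Corollary A.3.** *The bounds (3.4) and (3.5) hold.*

*Proof.* The bound (3.4) follows from (A.4), since $\mathbb E\xi^4\le C$ and $|\hat F_m-F|\le1$.

For (3.5), choose $O(n^3)$ points such that each open interval of their complement has mass at most $n^{-3}$, both under $F$ and under the law of $Y$. By Fatou's lemma, Theorem A.2 also holds for the left limits $\hat F_m(y-)$ and $F(y-)$. Apply it with $\zeta=L$ at all chosen points and their left limits. The total exceptional probability is $O(n^{-4})$.

With probability $1-O(1/n)$, no interval contains two outcomes and the two unbounded intervals contain none. For any $y$ inside an interval, the labels then coincide either with those at its left endpoint or with the left limit at its right endpoint. The same is true of the estimates $\hat F_m$. Across the interval, $F$ varies by at most $n^{-3}$ and $\sigma$ by at most $n^{-3/2}$. This proves (3.5). ∎
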